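\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bSig}{\boldsymbol\Sigma}
\newcommand{\tSig}{\widetilde{\boldsymbol\Sigma}}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\bI}{\mathbf I}
\newcommand{\R}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\W}{\mathbf W}
\newcommand{\Q}{\mathbf Q}
\newcommand{\Z}{\mathbf Z}
\newcommand{\Y}{\mathbf Y}
\newcommand{\bH}{\mathbf H}
\newcommand{\bG}{\boldsymbol\Gamma}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\ty}{\widetilde{\mathbf y}}
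\newcommand{\bz}{\mathbf z}
\newcommand{\bv}{\mathbf v}
\newcommand{\bg}{\mathbf g}
\newcommand{\ba}{\mathbf a}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\T}{^{\mathrm T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sign}{sign}

\title{On edge eigenvalues of a high-dimensional rank matrix:\\ a distribution-free Tracy--Widom law\\ for normal scale mixture copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ observations whose $p$ components are unknown increasing transformations of those of $\xi\bz$, where $\bz\sim N(0,\bSig)$ and the independent radius $\xi>0$ has any fixed, unknown law. This family contains the Gaussian copula and all Student copulas. From the ranks of the data and one auxiliary uniform variable we build a positive semidefinite estimator of the correlation matrix $\bSig$. Suppose that $p/n\to c\in(0,\infty)$ and that $\|\bSig\|$ is bounded. We prove that, at every regular right edge of the spectrum, its eigenvalues have the Tracy--Widom--Airy limit. The centering and scaling are those of a Gaussian sample covariance matrix with population $\bSig$ and an observable sample size $N=n-o_P(n)$. They involve neither the margins nor the law of $\xi$, and no moment is required. The resulting largest-root test of $\bSig=\bI$ has asymptotically exact level and detects spikes above the Gaussian threshold $\sqrt c$.
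\end{abstract}

\noindent\textbf{MSC2020:} Primary 60B20, 62H15; secondary 62G35.\\
\textbf{Keywords:} Elliptical copula, heavy tails, random matrix theory, rank correlation, Tracy--Widom law.

\section{Introduction}

Whether a principal component is signal or noise is usually decided by comparing an eigenvalue with the edge of the spectrum. For Gaussian data with dimension $p$ proportional to the sample size $n$, the edge eigenvalues fluctuate on the scale $n^{-2/3}$ and follow the Tracy--Widom law. Johnstone (2001) proved this for identity covariance. General covariance matrices were treated by El Karoui (2007), Lee and Schnelli (2016), Knowles and Yin (2017) and Fan and Johnstone (2022). Building on the local laws of Fan et al.\ (2026), Chen and Lyu (2026) and Ma, Fan and Misiakiewicz (2026) recently extended the limit to data vectors whose quadratic forms concentrate. That hypothesis fails when the margins are heavy-tailed. It also fails when all components share a random volatility of order one.

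Ranks are the classical answer to the first difficulty. For independent components, the \emph{limiting spectral distribution} (LSD) of Spearman's matrix is due to Bai and Zhou (2008), and that of Kendall's matrix to Bandeira, Lodhia and Rigollet (2017). Bao (2019) proved the Tracy--Widom law for Kendall's matrix in the same setting. Li, Wang and Wang (2023) found the LSD of Kendall's matrix under dependence. They presented it as a first step towards extreme eigenvalues and inference for dependent heavy-tailed data. Wu and Wang (2022) obtained the corresponding LSD for Spearman's matrix. For Gaussian copulas, the normal-score matrix has been analysed in operator norm by Karamikabir and Arashi (2026) and in maximum norm by Zhao (2026).

Ranking does not remove the second difficulty. Bouchaud et al.\ (2026) showed that under a common random scale the LSD of Spearman's matrix depends on the law of that scale. For Kendall's matrix, the theorem of Li, Wang and Wang (2023) assumes that the sign vectors $\A_{ij}=\sign(\bx_i-\bx_j)$ satisfy
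\begin{equation}\label{lww}
\var(\A_{12}\T\A_{13})=o(p^2).
\end{equation}
We show below that \eqref{lww} fails for Student copulas. So even the first-order spectrum of a rank correlation matrix can involve an unknown distribution, whereas a Tracy--Widom test needs the edge to within $o(n^{-2/3})$. Tyler's estimator removes a common scale (Zhang, Cheng and Singer, 2016), but it requires the data themselves to be elliptical. Table~\ref{tab} places these results.

\begin{table}[ht]
\centering\small
\caption{Spectral results for rank-based matrices}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
& Independent components & Gaussian copula & Scale mixture copula\\
\hline
LSD & Bai and Zhou (2008) & Li et al.\ (2023) & Bouchaud et al.\ (2026)\\
& Bandeira et al.\ (2017) & Wu and Wang (2022) & \\
\hline
Tracy--Widom & Bao (2019) & \multicolumn{2}{c|}{Theorem~\ref{main}, for the matrix $\R_n$ in \eqref{Rn}}\\
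\hline
\end{tabular}
\end{table}

This paper removes both difficulties together, at the Tracy--Widom scale. We consider normal scale mixture copulas with a correlation matrix $\bSig$ of bounded norm, and construct a rank matrix $\R_n$. At each regular right edge its eigenvalues have the same limit law, centering and scaling as those of a Wishart matrix with covariance $\bSig$ and $N=n-o_P(n)$ degrees of freedom. We know of no earlier Tracy--Widom theorem for a rank-based matrix that allows a non-degenerate common scale.

The construction starts from the failure of \eqref{lww}. An inner product of sign vectors fluctuates because it measures the hidden radius of an observation, so it can be used to sort the sample into strata of nearly equal radius. Within a stratum we estimate the $p$ marginal transformations up to one common factor. The main obstacle is that these estimates have errors of order $n^{-1/2}$ or more, far above $n^{-2/3}$. We show that their effects on the edge cancel across the components. The limit law is then deduced from the theorem of Ma, Fan and Misiakiewicz (2026), applied to two matrices whose eigenvalues enclose those of $\R_n$.

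Section~2 describes the model and the matrix, and Section~3 states the main theorem. Section~4 treats particular correlation structures and the associated tests. All proofs are in the Appendix.

\section{Background and the rank matrix}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues are listed as $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_0=\infty$, and with $\lambda_j=0$ beyond the dimension. The standard normal distribution function and density are $\Phi$ and $\phi$. The letters $C$ and $c_0$ denote positive constants that may change. We write $X\prec a_n$ if $\PP(|X|>n^\epsilon a_n)\le C_{\epsilon,D}\,n^{-D}$ for all $\epsilon,D>0$.

\subsection{Normal scale mixture copulas}

The observations $\bx_i=(x_{i1},\dots,x_{ip})\T$, $1\le i\le n$, are
\begin{equation}\label{model}
x_{ik}=f_k(\xi_i z_{ik}).
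\end{equation}
We make the following assumptions.
\begin{itemize}
\item[(A)] The $f_k$ are strictly increasing. The $\bz_i$ are i.i.d.\ $N(0,\bSig)$. The radii $\xi_i>0$ are i.i.d.\ and independent of the $\bz_i$. Their law may vary with $n$, provided that $\log(\xi_1/\xi_2)$ is tight.
\item[(B)] $\bSig$ is a correlation matrix with $\|\bSig\|\le\kappa$ for a constant $\kappa$.
\item[(C)] $p/n\to c\in(0,\infty)$.
\end{itemize}
Every fixed law on $(0,\infty)$ satisfies (A). By Schoenberg (1938), the model therefore includes each elliptical family that exists in all dimensions and has no atom at its center. The matrix $\bSig$ may be singular.

\subsection{Sign vectors and radii}

We use the first two observations as anchors, and define for $i\ge3$
\[
b_i=\frac1p\A_{i1}\T\A_{i2},\qquad
\psi(\xi)=\frac2\pi\arcsin\frac{\xi^2}{\sqrt{(\xi^2+\xi_1^2)(\xi^2+\xi_2^2)}}.
\]
The number $(1-b_i)/2$ is the fraction of components in which $\bx_i$ lies between the anchors. The same quantity underlies the modified band depth of L\'opez-Pintado and Romo (2009).

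\begin{proposition}\label{radius}
Under (A) and (B), for $i\ge3$ and $x>0$,
\[
\PP\big(|b_i-\psi(\xi_i)|>x\mid \xi_1,\xi_2,\xi_i\big)\le2e^{-px^2/(2\kappa)}.
\]
Moreover, $\log\tan\{\pi\psi(\xi)/2\}$ has derivative at least $1$ with respect to $\log\xi$.
\end{proposition}

For a fixed radial law it follows that $p^{-2}\var(\A_{12}\T\A_{13})\to\var\{\psi(\xi_3)\}$. Hence \eqref{lww} holds only when the radius is constant.

\subsection{Construction of the matrix}

Put
\[
L=\log n,\qquad M=\lceil e^{\sqrt{\log n}}\rceil,\qquad n_0=\lfloor n/L\rfloor,\qquad \nu=\lfloor n/(ML^2)\rfloor .
\]
The number $M$ grows faster than every power of $L$ and more slowly than every power of $n$.

\medskip\noindent\emph{Step 1: strata.} Let $\omega$ be uniform on $[0,1]$ and independent of the data. Call the numbers $(s+\omega)/M$, $s\in\mathbb Z$, grid points. Consider those intervals $J_s=[(s+\omega)/M,(s+1+\omega)/M)$ that lie in $[1/L,1-1/L]$. Observation $i\ge3$ belongs to stratum $s$ if $b_i\in J_s$.

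\medskip\noindent\emph{Step 2: calibration.} A stratum is \emph{active} if it contains at least $2\nu+1$ of the observations $3,\dots,n_0$. The first $\nu$ of these form a set $\cU_s$, the next $\nu$ form a set $\cV_s$, and the next one, $j_s$, is the reference observation. Let $F^{\cU}_{s,k}$ and $F^{\cV}_{s,k}$ be the empirical distribution functions of component $k$ in the two sets, and put
\[
G_s(u)=\frac1{p+1}\Big(\frac12+\#\{l\le p: F^{\cU}_{s,l}(x_{j_sl})\le u\}\Big).
\]

\medskip\noindent\emph{Step 3: scores.} An observation $i>n_0$ is \emph{retained} if it belongs to an active stratum $s$. Its scores are
\[
v_{ik}=\Phi^{-1}\big[G_s\{F^{\cV}_{s,k}(x_{ik})\}\big],\qquad \by_i=\sqrt p\,\bv_i/|\bv_i|,
\]
with $\by_i=(1,\dots,1)\T$ if $\bv_i=0$. Let $I_s$ be the set of retained observations in stratum $s$, let $\bar\by_s$ be their mean score, and let $N=\sum_s|I_s|$. Define
\begin{equation}\label{Rn}
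\R_n=\frac1N\sum_s\sum_{i\in I_s}(\by_i-\bar\by_s)(\by_i-\bar\by_s)\T,
\end{equation}
with $\R_n=0$ if $N=0$.

\medskip
Every step compares values within one component only. Thus $\R_n$ and $N$ are functions of $\omega$ and the ranks, and \emph{we take $f_k(x)=x$ from now on}. The diagonal of $\R_n$ is not constrained to equal one.

The map $F^{\cV}_{s,k}$ puts all components on a common scale. The map $\Phi^{-1}\circ G_s$ makes that scale Gaussian by ranking across the components of the reference observation, much as in quantile normalization (Bolstad et al., 2003). Division by $|\bv_i|$ is the usual spatial sign, and it removes what is left of the radius.

\subsection{Preliminary results}

Let $\eta=L/\sqrt p$. Call observation $i\ge3$ \emph{typical} if $|b_i-\psi(\xi_i)|\le\eta$ and $\max_k|z_{ik}|\le L$. By Proposition~\ref{radius} and the Gaussian tail bound, an observation is atypical with probability at most $e^{-c_0L^2}$ for large $n$. In the analysis we assign atypical observations to no stratum. This changes $(\R_n,N)$ with probability $o(1)$.

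Let $\cF$ be generated by $\omega$ and $(\xi_i,\bz_i)_{i\le n_0}$. Given $\cF$ and the set of retained indices, the retained observations are i.i.d. Under this conditional law, let $(s,\bz,\by)$ be the stratum, Gaussian vector and score of one of them. Let $w_s$ be the probability of stratum $s$, and put
\[
\ty=\by-\E(\by\mid s),\qquad \tSig=\E\,\ty\ty\T .
\]

\begin{proposition}\label{key}
Assume (A)--(C). Then $N/n\to1$ in probability. Let $\mathcal B_n$ be a deterministic set of at most $n$ symmetric $p\times p$ matrices of norm at most one. There are events $\Omega_n\in\cF$ with $\PP(\Omega_n)\to1$ such that the conditional law has the following properties, uniformly on $\Omega_n$.
\begin{itemize}
\item[(i)] Every active stratum has $w_s\ge1/(2ML)$, and $\bz$ has density at most $2$ with respect to $N(0,\bSig)$.
\item[(ii)] $|\ty-\bz|\prec1$ and $\|\E(\ty-\bz)(\ty-\bz)\T\|\to0$.
\item[(iii)] $\|\tSig-\bSig\|\to0$ and $\|\tSig-\bSig\|_F\le n^{o(1)}$.
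\item[(iv)] $|\tr\B(\tSig-\bSig)|\le3n^{3/10}$ for all $\B\in\mathcal B_n$.
\end{itemize}
\end{proposition}

Part (iv) is the central estimate. A spectral edge moves, to first order, by $n^{-1}\tr\B(\tSig-\bSig)$ for a suitable $\B$. Part (iii) bounds this only by $n^{-1/2+o(1)}$, while (iv) gives $O(n^{-7/10})=o(n^{-2/3})$.

The next result excludes spurious outliers. Put $\bS=N^{-1}\sum_i\ty_i\ty_i\T$, where the sum is over the retained observations.

\begin{proposition}\label{sandwich}
Assume (A)--(C), and let $\W^+=n^{-1}\sum_{i\le n}\bz_i\bz_i\T$. There are an integer $N^-=n-o_P(n)$ and a matrix $\W^-$ such that, given $N^-$, the matrix $N^-\W^-$ is Wishart with covariance $\bSig$ and $N^-$ degrees of freedom, and
\[
\W^--o_P(1)\bI_p\preceq\R_n\preceq\bS\preceq\W^++o_P(1)\bI_p .
\]
\end{proposition}

\section{Tracy--Widom limit of $\R_n$}

The edges of the Mar\v cenko--Pastur law with population $\bSig$ and sample size $N$ are critical values of
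\begin{equation}\label{zeta}
\zeta_N(m)=-\frac1m+\frac1N\tr\{\bSig(\bI_p+m\bSig)^{-1}\}.
\end{equation}
Right edges correspond to local minima. We impose the regularity condition used in the Gaussian theory (Fan and Johnstone, 2022).
\begin{itemize}
\item[(D)] For a constant $\tau>0$, the function $\zeta_n$ has a critical point $m_n\in(-1/\tau,0)$ with $\zeta_n''(m_n)\ge\tau$, and $|m_n+1/\sigma|\ge\tau$ for all nonzero eigenvalues $\sigma$ of $\bSig$.
\end{itemize}
Let $r$ be the number of eigenvalues of $\bSig$ that exceed $-1/m_n$. The rightmost edge has $r=0$. When $N/n$ is close to one, $\zeta_N$ has a unique critical point $m_N$ near $m_n$ (Section~\ref{sec:edge}). Put
\[
E_N=\zeta_N(m_N),\qquad \gamma_N=\{\zeta_N''(m_N)/2\}^{1/3}.
\]
Let $\mathcal A_1>\mathcal A_2>\cdots$ be the points of the Airy$_1$ point process, the edge limit of the Gaussian orthogonal ensemble. The law of $\mathcal A_1$ is the Tracy--Widom law $\mathrm{TW}_1$.

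\begin{theorem}\label{main}
Assume (A)--(D). Then $N/n\to1$ in probability and, for every fixed $k$,
\begin{equation}\label{tw}
\Big(\frac{N^{2/3}}{\gamma_N}\{\lambda_{r+j}(\R_n)-E_N\}\Big)_{j=1}^k\ \xrightarrow{\ d\ }\ (\mathcal A_1,\dots,\mathcal A_k).
\end{equation}
Moreover, there is a constant $\delta_0>0$ such that $\PP\{\lambda_r(\R_n)\ge E_N+\delta_0\}\to1$.
\end{theorem}

The numbers $E_N$ and $\gamma_N$ depend only on the observed $N$ and the eigenvalues of $\bSig$. This is the sense in which the limit is distribution-free. By comparison, the equation of Li, Wang and Wang (2023) for Kendall's matrix involves the two entrywise transforms $\arcsin(\bSig)$ and $\arcsin(\bSig/2)$, even for Gaussian data.

\begin{remark}
The centering has to use $N$, because $n-N$ is much larger than $n^{1/3}$. The tuning constants were chosen to keep the proofs short, and we make no claim about accuracy at moderate sample sizes. Assumption (B) excludes pervasive factors. The theorem concerns $\R_n$ and says nothing about the edge of Kendall's matrix itself.
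\end{remark}

\section{Examples}

\subsection{Uncorrelated case}

When $\bSig=\bI_p$ the components are still dependent, unless the radius is constant. With $c_N=p/N$, direct calculation gives $m_N=-1/(1+\sqrt{c_N})$. Condition (D) holds with $r=0$, and Theorem~\ref{main} takes the following form.

\begin{corollary}\label{null}
Assume (A), (C) and $\bSig=\bI_p$. Then
\[
T_n=\frac{N^{2/3}c_N^{1/6}}{(1+\sqrt{c_N})^{4/3}}\Big\{\lambda_1(\R_n)-(1+\sqrt{c_N})^2\Big\}\ \xrightarrow{\ d\ }\ \mathrm{TW}_1 .
\]
\end{corollary}

Rejecting $\bSig=\bI_p$ when $T_n$ exceeds an upper quantile of $\mathrm{TW}_1$ therefore gives a test of asymptotically exact level. This holds for all margins and every fixed radial law, including that of the multivariate Cauchy distribution.

\subsection{MA(1) and Toeplitz structure}

\begin{corollary}\label{toep}
Assume (A) and (C). Let $\bSig=(\rho_{|k-l|})$ for a fixed sequence with $\rho_0=1$, $\sum_k k|\rho_k|<\infty$ and $\sigma(\theta)=1+2\sum_{k\ge1}\rho_k\cos k\theta\ge0$. Then (B) and (D) hold with $r=0$, so \eqref{tw} describes the largest eigenvalues of $\R_n$.
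\end{corollary}

This covers the MA(1), banded and AR(1) correlation matrices.

\subsection{Spiked model}

\begin{corollary}\label{spike}
Assume (A)--(C). Suppose that $\|\bSig-\bI_p-\sum_{j\le q}\theta_j\mathbf u_j\mathbf u_j\T\|\to0$, where $q$ is fixed, the $\mathbf u_j$ are orthonormal, and the $\theta_j>0$ are fixed and different from $\sqrt c$. Then (D) holds with $r=\#\{j:\theta_j>\sqrt c\}$ and $E_n\to(1+\sqrt c)^2$. If $r\ge1$, the test based on $T_n$ has power tending to one.
\end{corollary}

The threshold cannot be lowered for a spike with a uniformly random direction $\mathbf u$. For $\theta<\sqrt c$, Onatski, Moreira and Hallin (2013) proved that the laws of the sample eigenvalues under $N(0,\bI_p)$ and $N(0,\bI_p+\theta\mathbf u\mathbf u\T)$ are mutually contiguous. For uniform $\mathbf u$ these eigenvalues are sufficient. The ranks are functions of the Gaussian sample and independent radii, so no rank test has both error probabilities tending to zero.

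Finally, under (A)--(D) the gap ratio $(\lambda_{r+1}-\lambda_{r+2})/(\lambda_{r+2}-\lambda_{r+3})$ of $\R_n$ converges in law to $(\mathcal A_1-\mathcal A_2)/(\mathcal A_2-\mathcal A_3)$. This statistic, of the kind introduced by Onatski (2009) for the number of factors, can thus be calibrated without knowing $\bSig$, the margins or the radial law.

\section*{Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{A\arabic{section}}

Throughout the proofs, $n$ is sufficiently large.

\section{Proof of Proposition~\ref{radius}}

For $u,v\in[0,1]$ let
\[
d(u,v)=\big\{(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2\big\}^{1/2},
\]
the Hellinger distance between two Bernoulli laws. It is a metric, and it decreases when the interval between $u$ and $v$ shrinks. Its square is jointly convex, and is bounded both by $2|u-v|$ and by the Kullback--Leibler divergence.

Let $\Z$ have any number of i.i.d.\ $N(0,\bSig)$ rows, and let $Z_1,\dots,Z_p$ be its columns. Under (B), the Gaussian Brascamp--Lieb inequality (Chen, Dafnis and Paouris, 2015, Theorem 1) states that
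\begin{equation}\label{BL}
\E\prod_{k}h_k(Z_k)\le\prod_k\{\E h_k(Z_k)^\kappa\}^{1/\kappa}
\end{equation}
for all measurable $h_k\ge0$. We need four standard consequences. The last is the entropic form of Carlen and Cordero-Erausquin (2009).

\begin{lemma}\label{lemBL}
Let $X_k=h_k(Z_k)$ for bounded real functions $h_k$.
\begin{itemize}
\item[(a)] If $|X_k|\le a_k$, then $\PP\{|\sum_k(X_k-\E X_k)|>x\}\le2\exp\{-x^2/(2\kappa\sum_k a_k^2)\}$.
\item[(b)] $\var(\sum_kX_k)\le\kappa\sum_k\var X_k$.
\item[(c)] If $0\le X_k\le1$ and $\bar X=p^{-1}\sum_kX_k$, then $\PP\{d(\bar X,\E\bar X)>x\}\le2e^{-px^2/\kappa}$.
\item[(d)] Condition $\bz\sim N(0,\bSig)$ on an event of probability $q>0$. Let $\mathrm{KL}_k$ be the Kullback--Leibler divergence of the resulting law of $z_k$ from $N(0,1)$. Then $\sum_k\mathrm{KL}_k\le\kappa\log(1/q)$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{BL}, for real $t$,
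\[
\log\E e^{t\sum_k X_k}\le\kappa^{-1}\sum_k\log\E e^{\kappa tX_k}.
\]
Hoeffding's lemma gives (a), and expansion at $t=0$ gives (b). In (c), convexity bounds the right side by $(p/\kappa)\log(1-\E\bar X+e^{\kappa t}\E\bar X)$. Chernoff's argument then bounds each tail with an exponent equal to $p/\kappa$ times a Bernoulli divergence, which dominates $d^2$.

For (d), let $h_k$ be the density of the conditioned $z_k$ with respect to $N(0,1)$, and let $\E'$ denote the conditioned expectation. Jensen's inequality and \eqref{BL} give
\[
\kappa^{-1}\sum_k\mathrm{KL}_k=\E'\log\prod_kh_k(z_k)^{1/\kappa}\le\log\Big\{q^{-1}\E\prod_kh_k(z_k)^{1/\kappa}\Big\}\le\log(1/q).\qedhere
\]
\end{proof}

Given the radii, $b_i$ is the average of the variables
$\sign(\xi_iz_{ik}-\xi_1z_{1k})\sign(\xi_iz_{ik}-\xi_2z_{2k})$.
Each has mean $\psi(\xi_i)$, by the arcsine formula for the signs of a bivariate normal vector. Lemma~\ref{lemBL}(a) gives the tail bound in Proposition~\ref{radius}. The derivative bound follows from
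\[
\tan\frac{\pi\psi(\xi)}2=\frac{\xi^2}{\sqrt{\xi^2(\xi_1^2+\xi_2^2)+\xi_1^2\xi_2^2}},
\]
since the logarithm of the denominator has derivative at most $1$ in $\log\xi$. \qed

\section{Proof of Proposition~\ref{key}}

The event $\Omega_n$ is the intersection of the $\cF$-measurable events of probability $1-o(1)$ found below.

\subsection{The law within a stratum}\label{sec:strata}

Let $\cF_0$ be generated by $\omega$ and $(\xi_i,\bz_i)_{i\le2}$. Given $\cF_0$, the other observations are i.i.d., and the stratum of each is a function of that observation alone.

Call an observation \emph{ambiguous} if it is atypical or if $\psi(\xi)$ is within $\eta$ of a grid point. Let $q_0$ be the probability of this given $\cF_0$. Averaging over $\omega$ gives $\E q_0\le2\eta M+e^{-c_0L^2}$. By Markov's inequality, $q_0\le\eta ML$ with probability $1-o(1)$.

Let $\pi_s$ be the probability of stratum $s$ given $\cF_0$. There are at most $M$ strata. By binomial tail bounds, with probability at least $1-2Me^{-\nu/3}$, every active stratum satisfies
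\begin{equation}\label{pis}
\pi_s\ge\nu/n_0\ge1/(2ML)
\end{equation}
and every inactive stratum satisfies $\pi_s\le5\nu/n_0$. The inactive strata then have total probability $O(1/L)$. By tightness, $\psi(\xi_3)\in[2/L,1-2/L]$ with probability $1-o(1)$, and a typical observation with this property belongs to some stratum. Hence
\begin{equation}\label{retain}
\sum_{s\text{ active}}\pi_s\to1\quad\text{in probability}.
\end{equation}
Given $\cF$, the number $N$ is binomial with $n-n_0$ trials and this success probability. So $N/n\to1$ in probability.

Fix an active stratum $s$. Let $P_s$ be the law of $(\xi,\bz)$ given $\cF_0$ and membership of this stratum. Let $P_s^\circ$ be its law given $\cF_0$ and $\psi(\xi)\in J_s^+$, where $J_s^+$ is the closed $\eta$-neighborhood of $J_s$. Under $P_s^\circ$, the vector $\bz$ is exactly $N(0,\bSig)$ and is independent of $\xi$.

Membership of the stratum implies $\psi(\xi)\in J_s^+$, and the converse fails only for ambiguous observations. By \eqref{pis}, $P_s$ is therefore $P_s^\circ$ conditioned on an event of probability at least $1/(1+\varrho)$, where
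\[
\varrho=2\eta M^2L^2=n^{-1/2+o(1)}.
\]
Write $\E_s$ and $\E_s^\circ$ for the two expectations. The density $dP_s/dP_s^\circ$ has variance at most $\varrho$, so
\begin{equation}\label{tilt}
P_s\le(1+\varrho)P_s^\circ,\qquad |\E_sX-\E_s^\circ X|\le(\varrho\,\E_s^\circ X^2)^{1/2}.
\end{equation}
Since $w_s\ge\pi_s$, this proves part (i).

The interval $J_s^+$ has length at most $2/M$. On it, the derivative of $\log\tan(\pi u/2)$ is $\pi/\sin\pi u\le CL$. By Proposition~\ref{radius},
\begin{equation}\label{homog}
|\xi/\xi'-1|\le\Delta:=CL/M\qquad\text{whenever }\psi(\xi),\psi(\xi')\in J_s^+.
\end{equation}

Conditioning on the stratum makes the margins depend slightly on $k$. Define the continuous distribution functions
\[
F_k(x)=P_s(\xi z_k\le x),\qquad F(x)=\E_s\Phi(x/\xi).
\]
Under $P_s$ and given $\xi$, the vector $\bz$ is Gaussian conditioned on an event of some probability $q(\xi)$, and $\E_s\{1/q(\xi)\}\le1+\varrho$. Let $\delta_k^2=\E_s\mathrm{KL}_k(\xi)$, in the notation of Lemma~\ref{lemBL}(d). The data processing inequality and the convexity of $d^2$ give the first of the bounds
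\begin{equation}\label{delta}
\sup_xd\{F_k(x),F(x)\}\le\delta_k,\qquad\sum_k\delta_k^2\le\kappa\varrho .
\end{equation}
The second follows from Lemma~\ref{lemBL}(d) and Jensen's inequality.

\subsection{Accuracy of the calibration}

Let $\cF_1$ be generated by $\cF_0$ and the strata of the observations $3,\dots,n_0$. Given $\cF_1$, the $2\nu+1$ calibration observations of stratum $s$ are i.i.d.\ with law $P_s$. Write $\xi_*=\xi_{j_s}$ and drop $s$ from the calibration maps. The calibration error of component $k$ is
\begin{equation}\label{g}
g_k(w)=\Big(\Phi^{-1}\big[G\{F_k^{\cV}(\xi_*w)\}\big]-w\Big)\mathbf 1\{|w|\le2L\}.
\end{equation}
Since $|\Phi^{-1}\circ G|\le L$, we have $|g_k|\le3L$. Put $\|g_k\|_\phi^2=\int g_k^2\phi$.

\begin{lemma}\label{calib}
With probability $1-o(1)$, for all active strata and all $k$,
\[
\|g_k\|_\phi^2\le L^{10}(M/n+\delta_k^2).
\]
\end{lemma}

\begin{proof}
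Each exceptional event below has conditional probability at most $e^{-c_0L^2}$, so we may take unions over strata and components.

\emph{The empirical margins.} Apply the binomial Chernoff bound at the $j/\nu$-quantiles of $F_k$, and use monotonicity between them. This gives $\sup_xd\{F_k^{\cU}(x),F_k(x)\}\le2L/\sqrt\nu$, and the same for $\cV$. By \eqref{delta},
\begin{equation}\label{emp}
\sup_xd\{F_k^{\cU}(x),F(x)\}\le d_k,\qquad \sup_xd\{F_k^{\cV}(x),F(x)\}\le d_k,\qquad d_k:=\frac{2L}{\sqrt\nu}+\delta_k.
\end{equation}

\emph{The reference observation.} For $u\in\{0,1/\nu,\dots,1\}$, let $x_l(u)$ be the $(\nu u+1)$th smallest value of component $l$ in $\cU_s$, with $x_l(1)=\infty$. Then $F_l^{\cU}(x)\le u$ exactly when $x<x_l(u)$. Letting $x\uparrow x_l(u)$ in \eqref{emp} gives $d\{u,F(x_l(u))\}\le d_l$.

Suppose first that the reference observation has law $P_s^\circ$. Apply Lemma~\ref{lemBL}(c), given $\xi_*$ and the sample $\cU_s$, to the indicators that define $G(u)$. We obtain
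\begin{equation}\label{ref}
d\Big\{G(u),\frac1p\sum_l\Phi(x_l(u)/\xi_*)\Big\}\le\frac{2L}{\sqrt p}\qquad\text{for all such }u.
\end{equation}
By \eqref{tilt}, the failure probability at most doubles under the true law $P_s$.

\emph{Comparison of $F$ with a normal law.} We claim that, for all $x,x'\in[-\infty,\infty]$,
\begin{equation}\label{bilip}
d\{\Phi(x/\xi_*),\Phi(x'/\xi_*)\}\le C\,d\{F(x),F(x')\}+1/n .
\end{equation}
Since $\Delta L^2\to0$, \eqref{homog} shows that on $|x|\le L\xi_*$ the densities of $F$ and $\Phi(\cdot/\xi_*)$ agree up to constant factors. So do their lower tails and their upper tails. The identity $|\sqrt u-\sqrt v|=|u-v|/(\sqrt u+\sqrt v)$ then gives \eqref{bilip} on this interval, without the term $1/n$. In general, move $x$ and $x'$ to the nearest points of the interval. This does not increase the distance on the right, and it changes the left side by at most $2\{2\Phi(-L)\}^{1/2}\le1/n$.

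Now take $u=F_k^{\cV}(x)$. Then $d\{F(x_l(u)),F(x)\}\le d_l+d_k$ for every $l$. Apply \eqref{bilip}, average over $l$ by the convexity of $d^2$, and use \eqref{delta} and \eqref{ref}. The result is
\begin{equation}\label{ek}
\sup_x d\big[G\{F_k^{\cV}(x)\},\Phi(x/\xi_*)\big]\le e_k:=C(L/\sqrt\nu+\delta_k).
\end{equation}

\emph{Passage to normal scores.} Let $|w|\le2L$ and $v=w+g_k(w)$, so that $d\{\Phi(v),\Phi(w)\}\le e_k$. By symmetry we may assume $w\le0$. Let $v'$ lie between $w$ and $v$, at distance $h=\min(|v-w|,1/L)$ from $w$. On $[w-1/L,w+1/L]$ we have $\phi\ge c_0\phi(w)$ and $\Phi\le C\phi(w)$. Hence
\[
e_k\ge\big|\sqrt{\Phi(v')}-\sqrt{\Phi(w)}\big|\ge c_0h\sqrt{\phi(w)}.
\]
Since $|v-w|\le3L^2h$, we get $g_k(w)^2\phi(w)\le CL^4e_k^2$. Integration over $[-2L,2L]$ proves the lemma.
\end{proof}

In particular,
\begin{equation}\label{gsum}
\sum_k\|g_k\|_\phi^2\le CL^{10}M,\qquad\max_k\|g_k\|_\phi\to0 .
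\end{equation}

\subsection{Proof of parts (ii) and (iii)}

Condition on $\cF$ and consider a new observation in stratum $s$. Put $t=\xi/\xi_*$ and $\bg=(g_k(tz_k))_{k\le p}$. Under $P_s$ the observation is typical, so $\bv=t\bz+\bg$. Thus, unless $\bv=0$,
\begin{equation}\label{y}
\by=\alpha(\bz+\bg/t),\qquad\alpha=\sqrt p/|\bz+\bg/t| .
\end{equation}

On $[-2L,2L]$ the density of $N(0,t^2)$ is $\{1+O(\Delta L^2)\}\phi$. With $\bar\bg=(\int g_k\phi)_{k\le p}$, it follows from \eqref{gsum} that
\begin{equation}\label{gmean}
\E_s^\circ\{g_k(tz_k)^2\mid\xi\}\le2\|g_k\|_\phi^2,\qquad
|\E_s^\circ(\bg\mid\xi)-\bar\bg|^2\le C\Delta^2L^{14}M\le CL^{16}/M\to0 .
\end{equation}
Apply Lemma~\ref{lemBL}(c), given $\xi$, to the variables $g_k(tz_k)^2/(9L^2)$ with $x=L/\sqrt p$. It shows that $|\bg|\le CL^5\sqrt M+3L^2$ outside an event of probability $2e^{-L^2/\kappa}$. Gaussian concentration gives $|\bz|-\sqrt p\prec1$. These bounds pass to $P_s$ by \eqref{tilt}, and \eqref{y} yields
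\begin{equation}\label{size}
|\bg|\prec1,\qquad\alpha-1\prec n^{-1/2},\qquad|\by-\bz|\prec1 .
\end{equation}
Under $P_s$ the vectors $\by,\bz,\bg$ have norm at most $3L\sqrt p$. The exceptional events in such bounds are therefore negligible in moments of these vectors.

By \eqref{tilt}, $|\E_s\bz|\le\sqrt{\kappa\varrho}\to0$. Together with \eqref{size}, this gives
\begin{equation}\label{mean}
|\E_s\by|\le n^{o(1)},\qquad|\ty-\bz|\prec1 .
\end{equation}

Next let $\ba$ be a unit vector, and decompose
\[
\by-\bz-\bar\bg=(\alpha-1)\bz+(\alpha/t-1)\bg+(\bg-\bar\bg).
\]
Outside a negligible event, $|\alpha-1|\le n^{-1/3}$ and $|\alpha/t-1|\le C\Delta$. So the first two terms contribute at most $C(n^{-2/3}+\Delta^2L^{10}M)\to0$ to the second moment in direction $\ba$. For the third term, \eqref{tilt}, Lemma~\ref{lemBL}(b) and \eqref{gmean} give
\[
\E_s\{\ba\T(\bg-\bar\bg)\}^2\le C\max_k\|g_k\|_\phi^2+CL^{16}/M\to0 .
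\]
Thus the covariance matrix of $\by-\bz$ under $P_s$ has norm $o(1)$. Since
\[
\ty-\bz=\{\by-\bz-\E_s(\by-\bz)\}-\E_s\bz,
\]
averaging over the strata proves (ii).

By \eqref{tilt}, $\E_s(\ba\T\bz)^2=\ba\T\bSig\ba+O(\sqrt\varrho)$. With (ii), this gives $\|\tSig-\bSig\|\to0$.

For a deterministic matrix $\A$, Gaussian concentration and (i) show that $\bz\T\A\bz-\tr\A\bSig$, $|\A\bz|$ and $|\A\T\bz|$ are all $\prec\|\A\|_F$. Hence, for any random vector $\mathbf e$ with $|\mathbf e|\prec1$, however it depends on $\bz$,
\begin{equation}\label{qf}
(\bz+\mathbf e)\T\A(\bz+\mathbf e)-\tr\A\bSig\prec\|\A\|_F,
\end{equation}
uniformly in $\A$. Choose $\mathbf e=\ty-\bz$ and take expectations. This gives $|\tr\A(\tSig-\bSig)|\le n^{o(1)}\|\A\|_F$ for all $\A$, which completes (iii).

\subsection{Proof of part (iv)}

Two symmetries produce the cancellation. The scores have constant length, which removes the part of the calibration error that is common to all components. And all components are calibrated by the same rule, which centers the remainder.

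Fix $\B\in\mathcal B_n$ and put $\B_0=\B-p^{-1}\tr(\B\bSig)\bI_p$. Then $\|\B_0\|\le2$ and $\tr\B_0\bSig=0$. Since $|\by|^2=p=\tr\bSig$, \eqref{mean} gives
\begin{equation}\label{tr1}
\tr\B(\tSig-\bSig)=\sum_sw_s\,\E_s(\by\T\B_0\by)+O(n^{o(1)}).
\end{equation}
Let $X=\bz\T\B_0\bz+2t^{-1}\bg\T\B_0\bz$. Because $\tr\B_0\bSig=0$, we have $X\prec\sqrt n$ and $\E_s^\circ X^2\le n^{1+o(1)}$. By \eqref{y} and \eqref{size},
\[
\by\T\B_0\by-X=(\alpha^2-1)X+\alpha^2t^{-2}\bg\T\B_0\bg\prec1 .
\]
So \eqref{tilt} gives
\begin{equation}\label{tr2}
\E_s(\by\T\B_0\by)=\E_s^\circ X+O(n^{1/4+o(1)}).
\end{equation}
Under $P_s^\circ$, the conditional mean of $(\B_0\bz)_k$ given $(\xi,z_k)$ is $\beta_kz_k$, where $\beta_k=(\B_0\bSig)_{kk}$. Therefore
\begin{equation}\label{tr3}
\E_s^\circ X=2\sum_k\beta_ka_k,\qquad a_k=\E_s^\circ\{t^{-1}g_k(tz_k)z_k\},\qquad\sum_k\beta_k=0,\quad|\beta_k|\le2\kappa .
\end{equation}

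By Lemma~\ref{calib} and \eqref{gmean}, $|a_k|\le\Lambda+L^6\delta_k$, where $\Lambda=L^6\sqrt{M/n}$. Let $\bar a_k$ be the point of $[-\Lambda,\Lambda]$ nearest to $a_k$. By \eqref{delta},
\begin{equation}\label{tr4}
\sum_k|a_k-\bar a_k|\le L^6\sqrt{\kappa p\varrho}=n^{1/4+o(1)}.
\end{equation}

It remains to bound $\sum_k\beta_k\bar a_k$, which is a function of the calibration data. Condition on $\cF_1$, on the sample $\cU_s$ and on the reference observation. This fixes $G$, $\xi_*$ and $P_s^\circ$. By \eqref{g}, $\bar a_k$ is then a function of the column $(\xi_jz_{jk})_{j\in\cV_s}$, and \emph{it is the same function for every $k$}.

Suppose that the observations in $\cV_s$ were drawn from $P_s^\circ$, and condition also on their radii. The $\bar a_k$ would then have a common mean, so $\sum_k\beta_k\bar a_k$ would have mean zero. Since $\sum_k\beta_k^2\Lambda^2\le n^{o(1)}$, Lemma~\ref{lemBL}(a) would bound the probability of $|\sum_k\beta_k\bar a_k|>n^{3/10}$ by $2\exp(-n^{3/5-o(1)})$.

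The true law of the sample $\cV_s$ is $P_s^{\otimes\nu}$. By \eqref{tilt}, its density with respect to $(P_s^\circ)^{\otimes\nu}$ is at most $e^{\nu\varrho}\le\exp(n^{1/2+o(1)})$. Hence, under the true conditional law,
\[
\PP\Big(\Big|\sum_k\beta_k\bar a_k\Big|>n^{3/10}\Big)\le e^{-\sqrt n}.
\]
Take a union over the strata and over $\mathcal B_n$. Part (iv) now follows from \eqref{tr1}--\eqref{tr4}. \qed

\section{Proof of Proposition~\ref{sandwich}}

Let $\Y$ and $\Z$ be the $N\times p$ matrices with rows $\ty_i\T$ and $\bz_i\T$, for retained $i$. Let $\Q$ be the orthogonal projection of $\mathbb R^N$ that subtracts the stratum means. Since $\by_i-\ty_i$ is constant within each stratum,
\begin{equation}\label{RQ}
\R_n=N^{-1}\Y\T\Q\Y\preceq N^{-1}\Y\T\Y=\bS .
\end{equation}

Put $\mathbf e_i=\ty_i-\bz_i$, and work conditionally as in Proposition~\ref{key}. With probability $1-o(1)$, all $|\mathbf e_i|\le n^{1/4}$. The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) and Proposition~\ref{key}(ii) give
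\[
\E\Big\|\sum_i\mathbf e_i\mathbf e_i\T\mathbf 1\{|\mathbf e_i|\le n^{1/4}\}\Big\|\le2N\|\E\,\mathbf e_i\mathbf e_i\T\|+\sqrt n\log p=o(n).
\]
So $\|\Y-\Z\|=o_P(\sqrt n)$. Also $\Z\T\Z\preceq n\W^+$ and $\|\W^+\|=O_P(1)$. It follows that
\[
\|\bS-N^{-1}\Z\T\Z\|=o_P(1),\qquad\|\R_n-N^{-1}\Z\T\Q\Z\|=o_P(1).
\]
Since $N/n\to1$, the upper bound follows.

For an active stratum, let $I_s^-$ consist of those $i>n_0$ for which $\psi(\xi_i)$ lies in $J_s$ at distance more than $\eta$ from its endpoints. These sets depend only on $\cF$ and the radii. Let $\bar\bz_s^-$ be the mean of $\bz_i$ over $I_s^-$, and put
\[
N^-=\sum_s(|I_s^-|-1)_+,\qquad N^-\W^-=\sum_s\sum_{i\in I_s^-}(\bz_i-\bar\bz_s^-)(\bz_i-\bar\bz_s^-)\T .
\]
Given $\cF$ and the radii, the last matrix is Wishart with $N^-$ degrees of freedom. Every unambiguous retained observation lies in some $I_s^-$. So $N^-/n\to1$ in probability, by \eqref{retain} and $q_0\to0$.

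When all observations are typical, $I_s^-\subset I_s$. A centered sum of squares can only decrease when observations are removed, so $N^-\W^-\preceq\Z\T\Q\Z$. This gives the lower bound. \qed

\section{Proof of Theorem~\ref{main}}

We use the following theorem of Ma, Fan and Misiakiewicz (2026, Theorem 2.3). Their definition of a regular edge also requires a fixed neighborhood of $E_*$ that contains no other edge. Fan and Johnstone (2022; Proposition 2.7 of the arXiv text) show that this follows from the conditions stated here.

\begin{lemma}\label{mfm}
Let $\mathbf u_1,\dots,\mathbf u_N\in\mathbb R^{p'}$ be independent and centered, with common covariance $\mathbf C$, where $p'/N$ is bounded above and below. Assume the following.
\begin{itemize}
\item $\|\mathbf C\|$ is bounded, and a fixed positive fraction of its eigenvalues is bounded away from zero.
\item $\E|\mathbf u_i|^j\le(p')^{C_j}$ for every $j$.
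\item $\mathbf u_i\T\A\mathbf u_i-\tr\A\mathbf C\prec\|\A\|_F$, uniformly in $i$ and in deterministic $\A$.
\item The function $\zeta$, defined by \eqref{zeta} with $\mathbf C$ in place of $\bSig$, has a bounded critical point $m_*<0$. The numbers $E_*=\zeta(m_*)$, $\zeta''(m_*)$ and $|m_*+1/\sigma|$, for all nonzero eigenvalues $\sigma$ of $\mathbf C$, are bounded below by a positive constant.
\end{itemize}
Let $\delta>0$ be a sufficiently small constant. Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $N^{-1}\sum_i\mathbf u_i\mathbf u_i\T$ below $E_*+\delta$. Then, for fixed $k$, the variables $\{\zeta''(m_*)/2\}^{-1/3}N^{2/3}(\ell_j-E_*)$, $j\le k$, converge jointly in law to $(\mathcal A_1,\dots,\mathcal A_k)$.
\end{lemma}

The lemma does not apply to $\R_n$ directly, because subtracting the stratum means destroys independence. We apply it to $\bS$ and to an enlarged matrix $\widehat\bS$.

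\subsection{The edge and the number of eigenvalues above it}\label{sec:edge}

The equation $\zeta_n'(m_n)=0$ and (D) give $m_n^{-2}\le p/(n\tau^2)$. So there is a complex disc $\mathbb D$ of fixed radius $\rho$ about $m_n$ on which
\begin{equation}\label{disc}
|m|\ge c_0,\qquad\|(\bI_p+m\bSig)^{-1}\|\le C .
\end{equation}
After decreasing $\rho$, we also have $\zeta_n''\ge\tau/2$ on $\mathbb D\cap\mathbb R$.

We shall use a simple stability fact. Suppose that a bounded analytic function on $\mathbb D$ is real on the real axis, has a real critical point close to $m_n$, and has second derivative at least $c_0$ on $[m_n-\rho/2,m_n+\rho/2]$. Add a function of the same analytic and real type with small supremum norm $\epsilon$. By Cauchy's estimates, the sum has a unique critical point in that interval. The critical point and the second derivative there move by $O(\epsilon)$. The new critical value differs by $O(\epsilon^2)$ from the value of the sum at the old critical point.

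Applied to $\zeta_N-\zeta_n$, this defines $m_N$ and gives $E_N-E_n=O(|N/n-1|)$. Moreover,
\[
E_N=\zeta_N(m_N)+m_N\zeta_N'(m_N)=N^{-1}\tr\{\bSig(\bI_p+m_N\bSig)^{-2}\}\ge c_0 .
\]

We next recall exact separation for a Gaussian sample covariance matrix $\W$ with sample size $N'$, where $N'/n\to1$. If $m<0$ is not a pole and $\zeta_{N'}'(m)>0$, then $\zeta_{N'}(m)$ lies outside the support of the Mar\v cenko--Pastur law, and $m$ is the companion Stieltjes transform at that point (Silverstein and Choi, 1995). Suppose that the spectral distribution of $\bSig$ converges, and that a fixed neighborhood of $[a,b]\subset(0,\infty)$ consists of such values for all large $n$. Then, with probability tending to one, $\W$ has no eigenvalue in $[a,b]$. The number of its eigenvalues above $b$ equals the number of eigenvalues of $\bSig$ above $-1/m$, where $m$ corresponds to $b$ (Bai and Silverstein, 1999, Theorem 1.2).

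Apply this along subsequences on which $m_n$ and the spectral distribution of $\bSig$ converge. Take for $[a,b]$ the limiting image of $[m_n+\epsilon,m_n+\rho/4]$, with $\epsilon$ arbitrarily small. For a constant $\delta_0>0$ we obtain
\[
\lambda_r(\W)\ge E_n+2\delta_0-o_P(1),\qquad\lambda_{r+1}(\W)\le E_n+o_P(1).
\]
This holds for $\W^+$ and, by conditioning on $N^-$, for $\W^-$. By Proposition~\ref{sandwich}, for each fixed $\epsilon>0$ and with probability tending to one,
\begin{equation}\label{sep}
\lambda_r(\bS)\ge\lambda_r(\R_n)\ge E_N+\delta_0,\qquad\lambda_{r+1}(\R_n)\le\lambda_{r+1}(\bS)\le E_N+\epsilon .
\end{equation}
This proves the last assertion of the theorem.

\subsection{Two matrices that enclose $\R_n$}

Choose a constant $C_1$ such that $\|\bS\|\le C_1$ and $E_N+\delta_0\le C_1$ with probability tending to one. Choose a constant $T$ with
\[
T^2/2\ge C_1+2C_1^2/\delta_0,
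\]
and so large that $-1/T^2$ stays at a fixed positive distance from $\mathbb D$.

Let $M'\le M$ be the number of active strata. Let $\bH$ be the $N\times M'$ matrix with entries $H_{is}=w_s^{-1/2}\mathbf 1\{i\in I_s\}$, so that $\Q$ projects onto the orthogonal complement of its range. Define
\[
\widehat\bS=N^{-1}[\Y,T\bH]\T[\Y,T\bH],\qquad\bG=N^{-1}\Y\Y\T,\qquad\widehat\bG=\bG+N^{-1}T^2\bH\bH\T .
\]
The nonzero eigenvalues of $\bS$, $\R_n$ and $\widehat\bS$ are those of $\bG$, $\Q\bG\Q$ and $\widehat\bG$, respectively. The matrices $\bG$ and $\widehat\bG$ have the same compression to the range of $\Q$. Cauchy interlacing and \eqref{RQ} therefore give
\begin{equation}\label{inter}
\lambda_{M'+j}(\widehat\bS)\le\lambda_j(\R_n)\le\lambda_j(\bS),\qquad j\ge1 .
\end{equation}

We also need a lower bound for $\widehat\bS$. By Proposition~\ref{key}(i) and binomial concentration, with probability tending to one $|I_s|\ge Nw_s/2$ for all active $s$. Then $N^{-1}\bH\bH\T\succeq(\bI_N-\Q)/2$. For $\ba\in\mathbb R^N$ write $\ba_1=\Q\ba$ and $\ba_2=\ba-\ba_1$. We have
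\[
\ba\T\widehat\bG\ba\ge\ba_1\T\bG\ba_1-2C_1|\ba_1||\ba_2|+\frac{T^2}2|\ba_2|^2\ge\ba_1\T\bG\ba_1-\frac{\delta_0}2|\ba_1|^2+C_1|\ba_2|^2 .
\]
Hence $\lambda_{M'+r}(\widehat\bS)\ge\min\{C_1,\lambda_r(\R_n)-\delta_0/2\}$. With \eqref{sep} and \eqref{inter}, this shows that for each $\epsilon>0$, with probability tending to one,
\begin{equation}\label{sep2}
\lambda_{M'+r}(\widehat\bS)\ge E_N+\delta_0/2,\qquad\lambda_{M'+r+1}(\widehat\bS)\le E_N+\epsilon .
\end{equation}

\subsection{The two matrices have the same limit}

Let $\mathcal B_n$ consist of the matrices $C^{-2}(\bI_p+m_{N'}\bSig)^{-2}$, for all $N'\le n$ with $N'/n$ close enough to one, where $C$ is the constant in \eqref{disc}. Condition on $\cF$ and the retained indices. We restrict to realizations in $\Omega_n$ with $|N/n-1|\le\epsilon_n$, where $\epsilon_n\to0$ so slowly that these have probability $1-o(1)$. All estimates below are uniform over such realizations. A limit law that holds along every sequence of them also holds unconditionally.

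\emph{The rows.} The rows of $\Y$ are i.i.d.\ and centered, with covariance $\tSig$. Multiply the rows of $[\Y,T\bH]$ by independent random signs, which leaves $\widehat\bS$ unchanged. These rows are then i.i.d.\ and centered. Their covariance is $\tSig\oplus T^2\bI_{M'}$, because $\E(\ty\mid s)=0$.

By Proposition~\ref{key}(i) and (ii), each enlarged row is, up to its sign, $(\bz,0)$ plus a vector of norm $\prec1$. The argument for \eqref{qf} applies in dimension $p+M'$. So in both cases quadratic forms in a row are within $\prec\|\A\|_F$ of a constant. The rows are bounded by a power of $n$, so that constant may be replaced by the expectation. Both covariance matrices have bounded norm and trace at least $p/2$. The first three hypotheses of Lemma~\ref{mfm} therefore hold.

\emph{The edges.} Let $\widetilde\zeta$ and $\widehat\zeta$ be the functions \eqref{zeta} for $\tSig$ and $\tSig\oplus T^2\bI_{M'}$. By \eqref{disc} and Proposition~\ref{key}(iii), $(\bI_p+m\tSig)^{-1}$ is bounded on $\mathbb D$. We have
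\[
\tSig(\bI_p+m\tSig)^{-1}-\bSig(\bI_p+m\bSig)^{-1}=(\bI_p+m\tSig)^{-1}(\tSig-\bSig)(\bI_p+m\bSig)^{-1}.
\]
One more use of the resolvent identity gives, uniformly on $\mathbb D$,
\[
\widetilde\zeta(m)-\zeta_N(m)=\frac1N\tr\{(\bI_p+m\bSig)^{-2}(\tSig-\bSig)\}+O\big(n^{-1}\|\tSig-\bSig\|_F^2\big).
\]
By Proposition~\ref{key}(iii), this is $O(n^{-1/2+o(1)})$ on $\mathbb D$. By Proposition~\ref{key}(iv), it is $O(n^{-7/10})$ at $m=m_N$. Also $\widehat\zeta-\widetilde\zeta=O(M/n)$ on $\mathbb D$.

By the stability fact of Section~\ref{sec:edge}, each of $\widetilde\zeta$ and $\widehat\zeta$ has a critical point within $O(n^{-1/2+o(1)})$ of $m_N$. The second derivative there is $2\gamma_N^3+o(1)$, and the critical value is
\[
E_N+O(n^{-7/10})+O(n^{-1+o(1)})=E_N+o(n^{-2/3}).
\]
Neither function has a pole in $\mathbb D$, so the last hypothesis of Lemma~\ref{mfm} holds as well.

\emph{Conclusion.} Apply Lemma~\ref{mfm} to both matrices with a small $\delta<\delta_0/4$, and remove the conditioning. Take $\epsilon=\delta/2$ in \eqref{sep} and \eqref{sep2}. With probability tending to one, the eigenvalue $\ell_j$ of the lemma is then $\lambda_{r+j}(\bS)$ in the first case and $\lambda_{M'+r+j}(\widehat\bS)$ in the second. Thus both vectors
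\[
\Big(\frac{N^{2/3}}{\gamma_N}\{\lambda_{M'+r+j}(\widehat\bS)-E_N\}\Big)_{j\le k},\qquad
\Big(\frac{N^{2/3}}{\gamma_N}\{\lambda_{r+j}(\bS)-E_N\}\Big)_{j\le k}
\]
converge in law to $(\mathcal A_1,\dots,\mathcal A_k)$. By \eqref{inter}, the vector in \eqref{tw} lies between them in every coordinate. Its joint distribution function lies between theirs, and \eqref{tw} follows. \qed

\section{Proofs of Corollaries~\ref{toep} and~\ref{spike}}

For Corollary~\ref{toep}, let $\sigma_+=\max_\theta\sigma(\theta)\ge1$. The eigenvalues of $\bSig$ lie in $[0,\sigma_+]$, which gives (B). On $(-1/\|\bSig\|,0)$ the equation $\zeta_n'(m)=0$ reads
\[
\frac1n\sum_{j\le p}\Big\{\frac{m\lambda_j(\bSig)}{1+m\lambda_j(\bSig)}\Big\}^2=1 .
\]
The left side decreases from $\infty$ to $0$, so there is a unique root $m_n$, and $r=0$. For fixed $m\in(-1/\sigma_+,0)$, Szeg\H o's theorem shows that the left side tends to
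\[
\frac c{2\pi}\int_0^{2\pi}\Big\{\frac{m\sigma(\theta)}{1+m\sigma(\theta)}\Big\}^2d\theta .
\]
Since $\sigma(\cdot)$ is Lipschitz, this integral diverges as $m\downarrow-1/\sigma_+$. Hence $m_n+1/\sigma_+$ is bounded below by a positive constant. Finally, $\zeta_n''(m_n)\ge2|m_n|^{-3}\ge2$. This proves (D).

For Corollary~\ref{spike}, Weyl's inequality shows that $p-q$ eigenvalues of $\bSig$ tend to $1$ uniformly, and that the others tend to the $1+\theta_j$. So a fixed complex neighborhood of $-1/(1+\sqrt c)$ is free of poles, and on it $\zeta_n(m)\to-1/m+c/(1+m)$ uniformly. The limit has a nondegenerate local minimum at that point, with value $(1+\sqrt c)^2$. This gives (D), the value of $r$ and the limit of $E_n$. If $r\ge1$, Theorem~\ref{main} gives $\lambda_1(\R_n)\ge(1+\sqrt c)^2+\delta_0-o_P(1)$. Hence $T_n\to\infty$ in probability. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
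\item Bai, Z.~D. and Silverstein, J.~W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. \emph{Ann. Probab.} \textbf{27}, 1536--1555.
\item Bai, Z.~D. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica} \textbf{18}, 425--442.
\item Bandeira, A.~S., Lodhia, A. and Rigollet, P. (2017). Mar\v cenko--Pastur law for Kendall's tau. \emph{Electron. Commun. Probab.} \textbf{22}.
\item Bao, Z. (2019). Tracy--Widom limit for Kendall's tau. \emph{Ann. Statist.} \textbf{47}, 3504--3532.
\item Bolstad, B.~M., Irizarry, R.~A., \AA strand, M. and Speed, T.~P. (2003). A comparison of normalization methods for high density oligonucleotide array data based on variance and bias. \emph{Bioinformatics} \textbf{19}, 185--193.
\item Bouchaud, J.-P., Bousseyroux, P., Espana, T. and Smerlak, M. (2026). Spectra of high-dimensional Spearman correlation matrices under scale-mixture dependence. arXiv:2607.25486.
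\item Carlen, E.~A. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.} \textbf{19}, 373--405.
\item Chen, G. and Lyu, X. (2026). Tracy--Widom law for sample covariance matrices under quadratic form concentration. arXiv:2610.41416.
\item Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} \textbf{280}, 643--689.
\item El Karoui, N. (2007). Tracy--Widom limit for the largest eigenvalue of a large class of complex sample covariance matrices. \emph{Ann. Probab.} \textbf{35}, 663--714.
\item Fan, Z. and Johnstone, I.~M. (2022). Tracy--Widom at each edge of real covariance and MANOVA estimators. \emph{Ann. Appl. Probab.} \textbf{32}, 2967--3003. arXiv:1707.02352.
\item Fan, Z., Ma, R., Paquette, E. and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
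\item Johnstone, I.~M. (2001). On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} \textbf{29}, 295--327.
\item Karamikabir, H. and Arashi, M. (2026). Marginal-free nonlinear shrinkage of normal-scores correlation matrices in high-dimensional nonparanormal models. arXiv:2607.19825.
\item Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} \textbf{169}, 257--352.
\item Lee, J.~O. and Schnelli, K. (2016). Tracy--Widom distribution for the largest eigenvalue of real sample covariance matrices with general population. \emph{Ann. Appl. Probab.} \textbf{26}, 3786--3839.
\item Li, Z., Wang, C. and Wang, Q. (2023). On eigenvalues of a high-dimensional Kendall's rank correlation matrix with dependence. \emph{Sci. China Math.} \textbf{66}, 2615--2640. arXiv:2109.13624.
\item L\'opez-Pintado, S. and Romo, J. (2009). On the concept of depth for functional data. \emph{J. Amer. Statist. Assoc.} \textbf{104}, 718--734.
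\item Ma, R., Fan, Z. and Misiakiewicz, T. (2026). Tracy--Widom--Airy statistics at each spectral edge for sample covariance matrices with non-linear data. arXiv:2612.21535.
\item Onatski, A. (2009). Testing hypotheses about the number of factors in large factor models. \emph{Econometrica} \textbf{77}, 1447--1479.
\item Onatski, A., Moreira, M.~J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.} \textbf{41}, 1204--1231.
\item Schoenberg, I.~J. (1938). Metric spaces and completely monotone functions. \emph{Ann. of Math.} \textbf{39}, 811--841.
\item Silverstein, J.~W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} \textbf{54}, 295--309.
\item Tropp, J.~A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} \textbf{8}, 1--230.
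\item Wu, Z. and Wang, C. (2022). Limiting spectral distribution of large dimensional Spearman's rank correlation matrices. \emph{J. Multivariate Anal.} \textbf{191}. arXiv:2112.12347.
\item Zhang, T., Cheng, X. and Singer, A. (2016). Mar\v cenko--Pastur law for Tyler's M-estimator. \emph{J. Multivariate Anal.} \textbf{149}, 114--123.
\item Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.
\end{list}

\end{document}
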